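# CONVERSION OF LEARNING SAMPLES INTO WHITE NOISE DATA: THE RELATION BETWEEN SAMPLE SIZE AND NOISE LEVEL UNDER UNKNOWN DESIGN AND NOISE LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which noise level δ a learning sample of size n can be converted into the data of a linear inverse problem with Gaussian white noise, with vanishing error in total variation. Such a conversion transfers the error distribution of every method, in every norm. For every bounded kernel we construct a randomized relabeling of the sample that makes the noise asymptotically Gaussian. It does not use the design distribution, the source condition, or the noise law, which may change from point to point. Assume a Hölder source condition with exponent $r>0$, eigenvalues $O(j^{-b})$ with $b>1$, and noise with conditional variance at most $\sigma^2$ and bounded conditional moments of order $q\ge2$. If $2rb(q-2)>1$, the conversion succeeds at $\delta=(1+o(1))\sigma/\sqrt n$, and the constant is optimal. Otherwise it succeeds when n exceeds $\delta^{-\theta}$ by a power of $\log n$, where
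$$\theta=2+\frac{1/b-2r(q-2)}{(q-1)(2r+1)},$$
and there are operators for which no smaller exponent is possible. The main tool is a conversion theorem for linear models with an arbitrary fixed design of polylogarithmically small leverage and independent, not identically distributed errors.

**Key words.** linear ill-posed inverse problems, statistical kernel learning, white noise, comparison of experiments, convergence rates

**AMS subject classifications.** 62B15, 62G20, 65J20, 68Q32

## 1. Introduction

A linear equation $Af=y$ with noisy data is studied in two ways. In the theory of inverse problems the whole function y is observed with a deterministic or Gaussian perturbation of level δ [8, 9]. In kernel learning one observes n noisy values of y at random points, and neither the law of the points nor that of the noise is known [2, 7]. Guastavino and Benvenuto [12] asked which relation between n and δ allows results to pass from one theory to the other. They applied spectral regularization with the exact operator to the empirical backprojection of the sample. They showed that the mean square error of this hybrid estimator dominates the squared deterministic error at a suitable δ. Their conversion does not depend on the source condition. It concerns linear methods and one norm, and it loses a power of δ when the eigenvalues decay polynomially.

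In this paper we convert the data rather than an error bound. We look for a randomized transformation of the sample whose output cannot be distinguished from data with white noise of level δ. Any method can then be applied to the output and keeps its error distribution. This includes nonlinear methods, parameter choice rules, tests, and confidence sets. The question is one of comparison of experiments in the sense of Le Cam [14]. Classical answers are available for Gaussian noise with known designs on particular domains [4, 5, 13, 16], and for noise with a known regular density [11]. They do not cover the hypotheses of learning theory.

We obtain three results.

1. For a linear model with fixed design and small leverages, independent errors with unknown and unequal laws can be replaced by Gaussian errors whose variance is only slightly above the largest original variance. The cost is an explicit tail term (Theorem 3.1). For bounded responses and balanced designs the dimension may be of order $n/(\log n)^{10}$, whereas the central limit theorem in total variation can fail beyond dimension $\sqrt n$.
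2. For every bounded kernel this gives a relabeling of the sample that needs no knowledge of the design distribution or of the smoothness. Under a Hölder source condition and a moment condition on the noise, it reaches the level δ as soon as
$$n\ge\max\{(1+o(1))\sigma^2\delta^{-2},\ \delta^{-\theta}(\log n)^{18}\},$$
with an explicit exponent θ (Theorem 3.2).
3. The first term is necessary for every nonzero operator. The second is necessary, up to the logarithm, for operators with a localization property, even if the design distribution is known (Theorem 3.3). These operators include those of Sobolev regression on the torus.

In particular, under the finite variance hypothesis of [12], the worst-case relation is $n=\delta^{-2-1/(b(2r+1))}$ up to logarithms. The expected relation $n=\sigma^2/\delta^2$ appears once the noise has more than a critical number of moments.

The paper is organized as follows. Section 2 describes the models and the earlier results. Section 3 states the conversion theorems and their consequences for convergence rates. Section 4 contains the conclusions and section 5 the proofs.

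## 2. Preliminaries

Let ν be a probability measure on a standard Borel space $\mathcal X$, let $\mathcal H_1$ be a separable Hilbert space, and put $\mathcal H_2=L^2(\mathcal X,\nu)$. The operator $A:\mathcal H_1\to\mathcal H_2$ is given by a known measurable feature map:
$$(Af)(x)=\langle f,\phi_x\rangle,\qquad \|\phi_x\|\le\kappa. \tag{2.1}$$
For inputs $X_1,\dots,X_n$, the sampled operator $A_nf=((Af)(X_i))_{i\le n}$ maps into $\mathbb R^n$ with the norm $\|v\|_n=|v|/\sqrt n$, where $|\cdot|$ is the Euclidean norm. We put $B=A^*A$ and $B_n=A_n^*A_n$.

Throughout, $n\ge3$ and $L=\log n$. A *conversion* is a Markov kernel, that is, a measurable transformation that may use independent randomization. We write $d_{\rm TV}$ for the total variation distance, with values in $[0,1]$, and identify a random element with its law. Conversions do not increase $d_{\rm TV}$. The letter g denotes standard Gaussian variables or vectors, independent of everything else.

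### 2.1. Samples with unknown noise

We observe n independent pairs $(X_i,Y_i)$ with law ρ, where $X_i$ has law ν. With $y=Af^\dagger$ we assume
$$\mathbb E(Y|X)=y(X),\qquad \operatorname{Var}(Y|X)\le\sigma^2,\qquad \mathbb E(|Y-y(X)|^q\,|X)\le m^q. \tag{2.2}$$
Here $\sigma>0$ and $q\ge2$. We take $m\ge2\sqrt q\,\sigma$, so that Gaussian noise is allowed. For $q=2$ the last condition in (2.2) is redundant. The noise may be discrete or skewed, and its law may depend on X in any measurable way.

### 2.2. Data with white noise

The white noise problem for A has the data
$$y^\delta=Af^\dagger+\delta\xi, \tag{2.3}$$
where the coordinates of ξ in an orthonormal basis of $\mathcal H_2$ are independent standard Gaussians. We denote their law by $W_\delta(\rho)$. The white noise problem for $A_n$ has the data
$$\big(X_i,\ y(X_i)+\sqrt n\,\delta g_i\big)_{i\le n}, \tag{2.4}$$
with law $G_{n,\delta}(\rho)$. This is also a learning sample with Gaussian noise of variance $n\delta^2$. It is the natural target when ν is unknown, because $A_n$ is then available and $A^*$ is not.

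### 2.3. Model and source conditions

We assume the Hölder source condition
$$f^\dagger\in\omega(r,R):=\{B^rv:\ \|v\|\le R\},\qquad r,R>0. \tag{2.5}$$
Put $\mathcal N_x(\lambda)=\langle\phi_x,(B+\lambda)^{-1}\phi_x\rangle$. For $0<\lambda\le1$ we assume
$$\int\mathcal N_x(\lambda)\,d\nu(x)\le Q\lambda^{-1/b},\qquad \sup_x\mathcal N_x(\lambda)\le Q\lambda^{-\alpha}, \tag{2.6}$$
where $b\ge1$ and $1/b\le\alpha\le1$. By (2.1), both bounds always hold with $b=\alpha=1$ and $Q=\kappa^2$. The first holds with $b>1$ if the eigenvalues of B are $O(j^{-b})$. A value $\alpha<1$ is an optional refinement, related to the embedding condition of [10].

We denote by $\mathcal P$ the set of all ρ satisfying (2.2), (2.5), and (2.6) with fixed constants. The subset with a given marginal ν is $\mathcal P_\nu$.

### 2.4. Existing conversions

Table 2.1 lists the closest published results that we know. Those in its first two rows are asymptotic equivalences with no inflation of the noise level. We allow an inflation by a factor $1+O(1/\log n)$.

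**Table 2.1.** *Earlier comparisons between samples and continuous data.*

| Reference | Design | Noise | What is transferred |
|---|---|---|---|
| [4, 5, 13, 16] | known, on an interval, cube, or sphere | Gaussian | all methods, for smoothness above half the dimension |
| [11] | grid on an interval | known regular density | all methods, for smoothness above 1/2 |
| [1, 12] | known, general | unknown, finite variance | error bounds for spectral methods |

Lou, Bresler, and Pananjady [15] construct conversions between specified parametric models by finding a signed kernel and normalizing its positive part. We use this device in Lemma 5.1. Lemma 5.2 uses Lindeberg's replacement method with a completion of the variance, as in martingale central limit theorems [3].

## 3. Connection between samples and white noise data

### 3.1. Conversion for a fixed design

The first result involves no operator and no source condition.

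**THEOREM 3.1.** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon<1$, $\Lambda\ge1$, $\tau>0$, and*
$$\beta=c\Big(\frac{\varepsilon}{\Lambda\log n}\Big)^5. \tag{3.1}$$
*Let H be an orthogonal projection in $\mathbb R^n$ with $\max_iH_{ii}\le\beta^2$, and put $M_i=\beta\tau/\sqrt{H_{ii}}\in(0,\infty]$. There is a conversion $\mathsf K$, depending only on $H,\tau,\varepsilon,\Lambda$, for which the following holds. If $Y_1,\dots,Y_n$ are independent, with mean vector $\mathbf y$, and*
$$\operatorname{Var}Y_i\le(1-\varepsilon)\tau^2,\qquad \mathbb EY_i^2\le\Lambda^2\tau^2,$$
*then*
$$d_{\rm TV}\big(\mathsf K(Y),N(\mathbf y,\tau^2I_n)\big)\le\frac Cn+\frac4{\tau\sqrt\varepsilon}\Bigg[|\mathbf y-H\mathbf y|+\Big(\sum_i\big(\mathbb E(|Y_i|-M_i)_+\big)^2\Big)^{1/2}\Bigg]. \tag{3.2}$$

If $\mathbf y=H\mathbf y$, $|Y_i|\le\Lambda\tau$, and $H_{ii}\le\beta^2/\Lambda^2$, the bracket vanishes. For fixed ε and Λ and equal leverages, the rank d of H may then be of order $n/(\log n)^{10}$.

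Adding Gaussian noise to the least squares estimator does not achieve this. Take d groups of $n/d$ observations with mean zero and a common bounded skewed law. After adding Gaussian noise of comparable variance, the standardized group means have third moments of order $\sqrt{d/n}$. The sum of their cubes has mean of order $d^{3/2}/\sqrt n$ and standard deviation of order $\sqrt d$. It therefore detects the skewness when $d\gg\sqrt n$.

The construction rests on the following observation. The mean of a single response with unknown law gives access only to affine functions of that mean, and a Gaussian density is not affine in its mean. The missing nonlinear terms can be supplied by a much noisier response which is already Gaussian. We therefore start from pure Gaussian noise, so large that the signal is irrelevant. We lower its level in $O(\log n)$ rounds, each of which uses a small part of the sample. A last round uses the remaining observations and reaches the level τ.

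### 3.2. The relation between n and δ

Given δ and q, we define a conversion $\mathsf T_{n,\delta}$ of the learning sample as follows.

1. Put $\tau=\sqrt n\,\delta$, $\varepsilon=1/L$, and $\Lambda=L$, so that $\beta=cL^{-15}$.
2. Let $H^{(d)}$ project onto the first d eigenvectors of the kernel matrix $(\langle\phi_{X_i},\phi_{X_j}\rangle)_{ij}$, ordered by decreasing eigenvalue. Take the largest $d\ge0$ for which
$$\max_iH^{(d)}_{ii}\le\beta^2,\qquad \sum_i\big(H^{(d)}_{ii}\big)^{q-1}\le\beta^{2q-2}\tau^{2q}L^{-2}. \tag{3.3}$$
3. Keep the inputs, and apply Theorem 3.1 with $H=H^{(d)}$ to the responses.

Besides the sample, this procedure uses only the kernel, δ, and q. Define
$$\theta=\frac1{q-1}\Big(q+\frac{\alpha(q-2)+1/b}{2r+1}\Big)=2+\frac{1/b-(2r+1-\alpha)(q-2)}{(q-1)(2r+1)}. \tag{3.4}$$
Then $\theta<2$ if and only if $q>q_*$, where
$$q_*=2+\frac1{b(2r+1-\alpha)}.$$

**THEOREM 3.2.** *Assume (2.1), and let $0<\delta\le1$ satisfy*
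$$\Big(1-\frac1{\log n}\Big)n\delta^2\ge\sigma^2,\qquad n\delta^\theta\ge(\log n)^{18}. \tag{3.5}$$
*Then*
$$\sup_{\rho\in\mathcal P}d_{\rm TV}\big(\mathsf T_{n,\delta}\,\rho^{\otimes n},G_{n,\delta}(\rho)\big)\le\frac C{\sqrt{\log n}},$$
*where C depends only on κ and the constants defining $\mathcal P$. In particular, if $q>q_*$, one can take $\delta=(1+o(1))\sigma/\sqrt n$.*

For the converse we need solutions made of many separate bumps. We call $(A,\nu)$ *localized* if there is $c_0>0$ with the following property. For every sufficiently small λ there are $k\ge c_0\lambda^{-1/b}$ functions $h_1,\dots,h_k$ with disjoint supports such that every sum $\sum_j\pm h_j$ belongs to $A\,\omega(r,R)$ and, with $u=\lambda^{r+1/2+1/(2b)}$,
$$\nu(h_j\ne0)\le\lambda^\alpha/c_0,\qquad \|h_j\|_{\mathcal H_2}\ge c_0u,\qquad \|h_j\|_\infty\le\lambda^{-\alpha/2}u/c_0. \tag{3.6}$$

**THEOREM 3.3.** *Fix $(A,\nu)$ satisfying (2.1) and (2.6), with $A\ne0$. Let $\mathsf T_n$ be any conversions, possibly depending on ν and on all the constants, and put*
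$$e_n=\sup_{\rho\in\mathcal P_\nu}d_{\rm TV}\big(\mathsf T_n\rho^{\otimes n},G_{n,\delta_n}(\rho)\big).$$

1. *If $\limsup n\delta_n^2<\sigma^2$, then $\liminf e_n>0$.*
2. *If $(A,\nu)$ is localized, $\theta>2$, and $n\delta_n^\theta\to0$, then $e_n\to1$.*

*Both statements also hold with $W_{\delta_n}$ as the target, and with the conditional variance required to equal $\sigma^2$. Localized pairs satisfying (2.1) and (2.6), for suitable κ and Q, exist for all $r>0$, $b>1$, and $1/b\le\alpha\le1$.*

Table 3.1 summarizes the two theorems.

**Table 3.1.** *Number of samples needed to reach the level δ for a localized operator. The first two rows hold up to logarithmic factors.*

| Moments of the noise | Number of samples |
|---|---|
| $q=2$ | $\delta^{-2-1/(b(2r+1))}$ |
| $2<q\le q_*$ | $\delta^{-\theta}$ |
| $q>q_*$ | $(1+o(1))\,\sigma^2\delta^{-2}$ |

As an example, take $A=(I-\Delta)^{-a/2}$ on the p-dimensional torus, with $a>p/2$ and uniform design. Then $1/b=\alpha=p/(2a)$, and y ranges over a Sobolev ball of order $s=a(2r+1)$. The pair is localized (see section 5.3), and
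$$\theta=1+\frac1{q-1}+\frac p{2s}.$$
Conversion at a level of order $n^{-1/2}$ is therefore possible if
$$\frac p{2s}+\frac1{q-1}<1,$$
and impossible if the reverse strict inequality holds. As $q\to\infty$ this becomes the condition $s>p/2$ known for Gaussian noise [16].

### 3.3. Conversion of convergence rates

When ν is known, the two white noise problems can be exchanged. The following proposition adapts an argument of Reiß [16, section 3].

**PROPOSITION 3.4.** *Assume (2.1). Let $\delta\ge\sigma/(2\sqrt n)$ and $\delta'=\delta(1-1/L)^{-1/2}$. There are conversions, depending only on $A,\nu,n,\delta$, that take $G_{n,\delta}(\rho)$ to $W_{\delta'}(\rho)$ and $W_\delta(\rho)$ to $G_{n,\delta'}(\rho)$. Their error in total variation is $O(1/L)$, uniformly over $\mathcal P_\nu$.*

Consider any decision problem about $f^\dagger$ with a loss in $[0,1]$, which may depend on n, and any set $F\subset\omega(r,R)$. Let $\mathcal R^{\rm white}(\delta)$ be the minimax risk over F for the data (2.3). Let $\mathcal R^{\rm learn}(n)$ be the minimax risk over all $\rho\in\mathcal P_\nu$ with $f^\dagger\in F$. Randomized methods are allowed in both.

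**COROLLARY 3.5.** *Assume (2.1), (2.6), and $q>q_*$. There are levels $\delta_n^\pm=(1+O(1/L))\sigma/\sqrt n$ with the following properties.*

1. *For every method for (2.3) at level $\delta_n^+$ there is a learning method, which uses ν, whose output has the same law up to $O(L^{-1/2})$ in total variation, uniformly over $\mathcal P_\nu$.*
2. *The minimax risks satisfy*
$$\mathcal R^{\rm white}(\delta_n^-)-O(L^{-1/2})\le\mathcal R^{\rm learn}(n)\le\mathcal R^{\rm white}(\delta_n^+)+O(L^{-1/2}).$$

With the loss $\mathbf 1\{\|\hat f-f^\dagger\|>t\}$, the corollary converts upper and lower rates in probability, in any norm. When ν is unknown, Theorem 3.2 transfers in the same way every guarantee in probability proved for a learning algorithm under Gaussian noise.

Theorem 3.3 concerns the simultaneous transfer of all methods. A particular estimator, such as the hybrid estimator of [12], can attain its white noise rate under finite variance alone.

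## 4. Conclusion

For a bounded kernel and a Hölder source condition, a sample with unknown design and unknown noise can be relabeled so that it becomes asymptotically indistinguishable from white noise data. If the noise has more than $q_*$ moments, the smallest attainable level is asymptotically $\sigma/\sqrt n$. With fewer moments, the signal can be carried by rare large responses. For localized operators the smallest level is then $n^{-1/\theta}$, up to logarithms.

We have not optimized the logarithmic factors, and with the present ones the conversion is a theoretical tool. The exact logarithmic order for $q\le q_*$ remains open.

## 5. Proofs

We use the bound $d_{\rm TV}(N(v,t^2I),N(v',t^2I))\le|v-v'|/(2t)$. We also use the matrix Bernstein inequality [18, Theorem 1.4]: if $E_i$ are independent, centered, symmetric $d\times d$ matrices with $\|E_i\|\le a_0$ and $\|\sum_i\mathbb EE_i^2\|\le v_0$, then
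$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iE_i\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2/2}{v_0+a_0t/3}\Big). \tag{5.1}$$

### 5.1. Proof of Theorem 3.1

In this subsection all constants are universal. We write $\gamma_t$ for the density of $N(0,t)$.

The first lemma replaces a response by a random shift D, together with an amount V of variance that this shift uses up. The amount may be negative.

**LEMMA 5.1.** *Let $s>0$, $T\ge1$, $M\ge sT$, and $S\ge144MT^3$. There is a conversion $(Z,Z')\mapsto(D,V)$, with $|V|\le S^2$, for which the following holds. If $|Z|\le M$, $\mathbb EZ=h$, $\mathbb EZ^2\le s^2$, and $Z'\sim N(h,s^2)$ is independent of Z, then*
$$d_{\rm TV}\big(D+\sqrt{S^2-V}\,g,\ N(h,S^2)\big)\le Ce^{-T^2/8}, \tag{5.2}$$
$$\mathbb EV\le\operatorname{Var}Z+Cs^2\big(MT^3/S+e^{-T^2/4}\big),\qquad \mathbb E|V|\le Cs^2. \tag{5.3}$$

*Proof.* Put $v=Z^2-Z'^2+s^2$ and define the signed density
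$$\psi(u)=\gamma_{S^2-s^2}(u-Z')-(Z-Z')\gamma_{S^2}'(u).$$
Then
$$\int\psi=1,\qquad \mathbb E\psi(u)=\gamma_{S^2}(u-h),\qquad \mathbb Ev=\operatorname{Var}Z. \tag{5.4}$$
Let $\Omega=\{|Z|\le M,\ |Z'|\le2M\}$. We have $\mathbb P(\Omega^c)\le2e^{-T^2/2}$. On $\Omega^c$ set $(D,V)=(0,0)$.

On Ω, put
$$\varrho=\max(|Z|,|Z'|,s)\le2M,\qquad z_0=\frac S{2\varrho T}\ge36,\qquad \psi_0(u)=\gamma_{S^2-v}(u-Z).$$
Note that $|v|\le2\varrho^2<S^2$. We claim that
$$\psi(u)\ge(1-p)\psi_0(u)\quad\text{for }|u|\le TS,\qquad\text{where }p=72z_0^{-3}<1. \tag{5.5}$$

To prove this, fix real $x,a,w$ with $|x|\le T$, $|a|\le\varrho$, and $|w|\le2\varrho^2$, and consider
$$F(z)=\Big(1-\frac{z^2w}{S^2}\Big)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-za/S)^2}{2(1-z^2w/S^2)}\Big).$$
Then $F(1)=\gamma_{S^2-w}(Sx-a)/\gamma_{S^2}(Sx)$. For complex $|z|\le z_0$ we have $|z^2w/S^2|\le1/(2T^2)$ and $|za/S|\le1/(2T)$. Hence F is holomorphic on this disc, the exponent has modulus at most $7/4$, and $|F|\le9$. Cauchy's estimates give $F(1)\ge1-18/z_0\ge1/2$ and
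$$\Big|F(1)-1-\frac{ax}S-\frac{(a^2-w)(x^2-1)}{2S^2}\Big|\le18z_0^{-3}.$$
Apply this with $(a,w)=(Z',s^2)$ and with $(a,w)=(Z,v)$. The second term of ψ adds $(Z-Z')x/S$ to $\psi/\gamma_{S^2}$, and $Z^2-v=Z'^2-s^2$. So the terms of order at most two in $\psi/\gamma_{S^2}$ and $\psi_0/\gamma_{S^2}$ agree. On $[-TS,TS]$ we obtain
$$|\psi-\psi_0|\le36z_0^{-3}\gamma_{S^2}\le p\psi_0,$$
which proves (5.5).

The function $\zeta=\psi-(1-p)\psi_0$ has integral p. By (5.5) and Gaussian tail bounds,
$$\int\zeta_-\le\int_{|u|>TS}(|\psi|+\psi_0)\le Ce^{-T^2/8}.$$
With probability $1-p$ set $(D,V)=(Z,v)$. With probability p set $V=S^2$ and draw D from the density $\zeta_+/\int\zeta_+$.

Given $(Z,Z')$ in Ω, the density of $D+\sqrt{S^2-V}g$ is $(1-p)\psi_0+p\zeta_+/\int\zeta_+$. Its $L^1$ distance from ψ is at most $2\int\zeta_-$. On $\Omega^c$ we use $\|\psi\|_1\le1+|Z-Z'|/S$. By the Cauchy–Schwarz inequality, this event contributes at most $Ce^{-T^2/4}$ to the expected $L^1$ distance. Averaging and using (5.4) gives (5.2).

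Finally, $\mathbb E\varrho^2\le4s^2$, and on Ω we have $pS^2\le1152\varrho^2MT^3/S$. Also $\mathbb E(-v\mathbf 1_{\Omega^c})\le\mathbb E(Z'^2\mathbf 1_{\Omega^c})\le Cs^2e^{-T^2/4}$. Thus (5.3) follows from
$$\mathbb EV\le\mathbb E(v\mathbf 1_\Omega)+2\mathbb E(pS^2\mathbf 1_\Omega),\qquad \mathbb E|V|\le2\mathbb E\varrho^2+\mathbb E(pS^2\mathbf 1_\Omega).\qquad∎$$

The next lemma describes one round of the construction.

**LEMMA 5.2.** *There is $c_1>0$ with the following property. Let $0<\varepsilon<1$, $s\ge1$, $s^2\le\varepsilon n$, and $\eta=c_1\varepsilon^2/(s^3L^2)$. Let $w_1,\dots,w_k\in\mathbb R^d$ be nonzero vectors, with $k,d\le n$, such that*
$$\sum_iw_iw_i^\top\preceq I,\qquad 6s\sqrt L\,|w_i|\le\eta.$$
*There is a conversion of $(Z_i,Z_i')_{i\le k}$ whose output is within $Cn^{-3}$ of $N(\sum_ih_iw_i,I)$ in total variation, whenever these $2k$ variables are independent and*
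$$\mathbb EZ_i=h_i,\quad \operatorname{Var}Z_i\le1-\varepsilon,\quad \mathbb EZ_i^2\le s^2,\quad |Z_i||w_i|\le\eta,\quad Z_i'\sim N(h_i,s^2).$$

*Proof.* We may assume that n exceeds a universal constant. Put $a=c_2\varepsilon/(s\sqrt L)$, where $c_2$ is small and $c_1$ is much smaller than $c_2$. Apply Lemma 5.1 independently to each pair, with
$$T=\sqrt{32L},\qquad M=\eta/|w_i|,\qquad S=S_i=a/|w_i|.$$
We have $M\ge sT$ and $MT^3/S=32^{3/2}(c_1/c_2)\varepsilon/s^2$. So the lemma applies, and (5.3) gives $\mathbb EV_i\le1-3\varepsilon/4$.

Put $\Sigma_j=\sum_{i\le j}V_iw_iw_i^\top$. Its summands have norm at most $a^2$, and
$$\mathbb E\Sigma_j\preceq(1-3\varepsilon/4)I,\qquad \sum_i\mathbb EV_i^2\,|w_i|^2w_iw_i^\top\preceq Ca^2s^2I.$$
Let N be the first j for which $\Sigma_j\preceq(1-a^2)I$ fails, with $N=\infty$ if there is none. Since $a^2\le\varepsilon/4$, inequality (5.1) with $t=\varepsilon/2$ and a union bound over j give $\mathbb P(N<\infty)\le n^{-3}$ for small $c_2$.

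If $N=\infty$, the output is
$$\sum_{i\le k}D_iw_i+(I-\Sigma_k)^{1/2}g.$$
Otherwise it is 0.

To identify its law, note that $\Sigma_{j\wedge N}\preceq I$ for every j, and define
$$U_j=\sum_{i\le j\wedge N}D_iw_i+\sum_{i>j\wedge N}h_iw_i+(I-\Sigma_{j\wedge N})^{1/2}g.$$
Then $U_0$ has the target law, and $U_k$ is the output when $N=\infty$.

Condition on $(D_i,V_i)_{i<j}$. If $N<j$, then $U_j=U_{j-1}$. Otherwise $I-\Sigma_{j-1}-S_j^2w_jw_j^\top\succeq0$. Let $U'$ be an independent Gaussian vector with this covariance and with mean $\sum_{i<j}D_iw_i+\sum_{i>j}h_iw_i$. The conditional laws of $U_{j-1}$ and $U_j$ are those of
$$U'+(h_j+S_jg)w_j\qquad\text{and}\qquad U'+\Big(D_j+\sqrt{S_j^2-V_j}\,g\Big)w_j,$$
with g scalar. By (5.2), their distance is at most $Cn^{-4}$. Summing over j completes the proof. ∎

*Proof of Theorem 3.1.* By scaling we take $\tau=1$. If $H=0$ we output g. So let H have rank $d\ge1$. Then $1/n\le\max_iH_{ii}\le\beta^2$.

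Write $H=UU^\top$, where the $n\times d$ matrix U has orthonormal columns and rows $u_i^\top$. Thus $\sum_iu_iu_i^\top=I$ and $|u_i|^2=H_{ii}$. Put $h=H\mathbf y=U\vartheta$.

*Step 1: reduction to bounded responses with mean h.* Clip $Y_i$ to $[-M_i,M_i]$, and add an independent variable with density
$$p_0(t)=\ell^{-1}\cos^2\big(\pi t/(2\ell)\big)\quad\text{on }[-\ell,\ell],\qquad \ell=\sqrt\varepsilon/2.$$
Call the result $Y_i^\circ$. The rest of the conversion uses only $Y^\circ$.

The vector $\Delta=h-\mathbb EY^\circ$ has norm at most the bracket in (3.2), so we may assume $|\Delta|\le1$. For the analysis, put $Z=Y^\circ+\Delta$. Since $\|(\sqrt{p_0})'\|_2=\pi/(2\ell)$, a shift by $\Delta_i$ changes $\sqrt{p_0}$ by at most $\pi|\Delta_i|/\sqrt\varepsilon$ in $L^2$. Condition on Y and use the subadditivity of the squared Hellinger distance over products. This gives
$$d_{\rm TV}(Y^\circ,Z)\le\pi|\Delta|/\sqrt\varepsilon. \tag{5.6}$$
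It therefore suffices to analyze the remaining steps with Z as their input. Clipping does not increase variance. So the $Z_i$ are independent and satisfy
$$\mathbb EZ_i=h_i,\qquad \operatorname{Var}Z_i\le1-\tfrac34\varepsilon,\qquad \mathbb EZ_i^2\le9\Lambda^2,\qquad |Z_i||u_i|\le3\beta. \tag{5.7}$$
In particular, $|\vartheta|\le3\Lambda\sqrt n$.

*Step 2: splitting the design.* Put $J=\lceil3L\rceil\le4L$ and $\chi=16J/\varepsilon$. Put also $\chi_0=(1-\varepsilon/4)^{-1}$ and $\chi_j=\chi$ for $1\le j\le J$. We claim that the indices with $u_i\ne0$ have a partition $I_0,\dots,I_J$ such that
$$\Gamma_j:=\sum_{i\in I_j}u_iu_i^\top\succeq\chi_j^{-1}I,\qquad 0\le j\le J. \tag{5.8}$$
Assign the indices independently, with probability $p_1=\varepsilon/(8J)$ for each of $I_1,\dots,I_J$ and the remaining probability for $I_0$. By (5.1), for $j\ge1$,
$$\mathbb P\big(\|\Gamma_j-p_1I\|\ge p_1/2\big)\le2n\exp\big(-p_1/(10\beta^2)\big).$$
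For small c these probabilities sum to less than 1. Outside the corresponding events, (5.8) holds for $j\ge1$. It then holds for $j=0$ as well, because $\sum_{j\ge1}\Gamma_j\preceq(3\varepsilon/16)I$. We fix the first partition satisfying (5.8) in some enumeration.

*Step 3: lowering the noise level.* Put $t_0=1$ and $t_j=2^{j+1}\Lambda\sqrt\chi$ for $1\le j\le J+1$. In decreasing order of j, we construct a vector $\hat\vartheta_j$ whose law is close to $N(\vartheta,t_j^2I)$. It uses only the responses in $I_j\cup\dots\cup I_J$.

Start with $\hat\vartheta_{J+1}=t_{J+1}g$. Since $2^J\ge n^2$, its error is at most $|\vartheta|/(2t_{J+1})\le1/n$.

Given $\hat\vartheta_{j+1}$, form
$$Z'=U\hat\vartheta_{j+1}+t_{j+1}(I-H)g.$$
This vector is independent of $(Z_i)_{i\in I_j}$. If $\hat\vartheta_{j+1}$ has exactly its target law, then $Z'\sim N(h,t_{j+1}^2I_n)$, so its coordinates are independent. We apply Lemma 5.2, with $\varepsilon/2$ in place of ε, to the pairs and vectors
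$$\frac{\sqrt{\chi_j}}{t_j}(Z_i,Z_i'),\qquad w_i=\chi_j^{-1/2}\Gamma_j^{-1}u_i,\qquad i\in I_j,$$
and with $s=\sqrt{\chi_j}\,t_{j+1}/t_j$.

We check the hypotheses. By (5.8),
$$\sum_{i\in I_j}w_iw_i^\top=\Gamma_j^{-1}/\chi_j\preceq I,\qquad |w_i|\le\sqrt{\chi_j}\,|u_i|.$$
The scaled responses have variance at most $(1-3\varepsilon/4)/(1-\varepsilon/4)\le1-\varepsilon/2$ if $j=0$, and at most $1/16$ if $j\ge1$. Their second moments are at most $s^2$, because $t_{j+1}\ge3\Lambda$.

Next, $1\le s\le5\Lambda\sqrt\chi\le40\Lambda\sqrt{L/\varepsilon}$. Since $n\ge\beta^{-2}$, this gives $s^2\le\varepsilon n/2$. It also gives
$$\eta\ge c'\varepsilon^{7/2}\Lambda^{-3}L^{-7/2}.$$
By (5.7), the two quantities that must not exceed η satisfy
$$\max\Big(6s\sqrt L\,|w_i|,\ \frac{\sqrt{\chi_j}}{t_j}|Z_i||w_i|\Big)\le6s\sqrt{L\chi}\,\beta\le C\Lambda L^{3/2}\varepsilon^{-1}\beta.$$
By (3.1), this is at most η when c is small.

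The target mean in Lemma 5.2 is
$$t_j^{-1}\Gamma_j^{-1}\sum_{i\in I_j}u_iu_i^\top\vartheta=\vartheta/t_j.$$
We define $\hat\vartheta_j$ as $t_j$ times the output. Each round increases the error in total variation by at most $Cn^{-3}$. Hence $\hat\vartheta_0$ is within $C/n$ of $N(\vartheta,I)$.

*Step 4: the new responses.* Output $U\hat\vartheta_0+(I-H)g$. With input Z, this is within $C/n$ of $N(h,I_n)$, which is within $|\mathbf y-H\mathbf y|/2$ of $N(\mathbf y,I_n)$. Adding (5.6) gives (3.2), since $\pi+1/2<4$. All choices in the construction can be made measurably in H. ∎

### 5.2. Proofs of Theorem 3.2, Proposition 3.4, and Corollary 3.5

Constants may now depend on κ and on the parameters of $\mathcal P$. We may assume that n is large.

*Proof of Theorem 3.2.* Put $\lambda=(\delta/L)^{2/(2r+1)}\le1$. Since $\delta\ge\sigma/\sqrt n$,
$$\lambda\ge(\sigma/L)^{2/(2r+1)}n^{-1/(2r+1)}. \tag{5.9}$$
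With probability at least $1-3/L$, the inputs satisfy
$$B+\lambda\preceq2(B_n+\lambda),\qquad \|B-B_n\|_{HS}\le\kappa^2\sqrt{L/n},\qquad \frac1n\sum_i\mathcal N_{X_i}(\lambda)\le LQ\lambda^{-1/b}. \tag{5.10}$$
Indeed, by [17, Lemma 3.6] the first inequality holds with probability at least $1-\eta$ when $9\kappa^2n^{-1}\log(n/\eta)\le\lambda\le\|B\|$. It is trivial when $\lambda>\|B\|$. The other two follow from Markov's inequality, using $\mathbb E\|B-B_n\|_{HS}^2\le\kappa^4/n$ and (2.6). We fix inputs satisfying (5.10).

Let P be the spectral projection of $B_n$ for $(\lambda,\infty)$, and let $d_\lambda$ be its rank. With $s_\lambda(t)=t^{-1}\mathbf 1\{t>\lambda\}\le2/(t+\lambda)$, we have $H^{(d_\lambda)}=A_ns_\lambda(B_n)A_n^*$. Therefore
$$H^{(d_\lambda)}_{ii}\le\frac4n\mathcal N_{X_i}(\lambda)\le\frac{4Q}{n\lambda^\alpha}.$$
By (5.9) this is at most $\beta^2$. Moreover, by (5.10) and (3.4),
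$$\tau^{-2q}\sum_i\big(H_{ii}^{(d_\lambda)}\big)^{q-1}\le CL\,n^{2-2q}\delta^{-2q}\lambda^{-\alpha(q-2)-1/b}\le CL^{2q-1}(n\delta^\theta)^{-2(q-1)}.$$
By (3.5), the last expression is at most $CL^{1-34(q-1)}\le\beta^{2q-2}L^{-2}$. So $d_\lambda$ satisfies (3.3), and the selected d is at least $d_\lambda$.

We next show that
$$\|(I-P)B^r\|\le C\big(\lambda^r+\sqrt{L/n}\big). \tag{5.11}$$
If $r\le1/2$, operator monotonicity gives $B^{2r}\preceq(2(B_n+\lambda))^{2r}$, and the norm is at most $(4\lambda)^r$. If $r>1/2$, we bound it by $\lambda^r+\|B^r-B_n^r\|$ and distinguish two cases.

- For $1/2<r\le1$, operator monotonicity gives $\|B^r-B_n^r\|\le\|B-B_n\|^r$. This is at most $\lambda^r$ by (5.9) and (5.10).
- For $r>1$, the function $t^r$ is Lipschitz on $[0,\kappa^2]$. Hence $\|B^r-B_n^r\|_{HS}\le C\|B-B_n\|_{HS}$.

This proves (5.11).

Put $\mathbf y=A_nf^\dagger$. Since $H^{(d_\lambda)}\mathbf y=A_nPf^\dagger$, we obtain
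$$\frac{|\mathbf y-H^{(d)}\mathbf y|}\tau\le\frac{R\sqrt\lambda}\delta\|(I-P)B^r\|\le\frac CL+C\sqrt L\,n^{-1/(4r+2)}\le\frac{C'}L.$$

Given the inputs, the responses are independent and have variance at most $\sigma^2\le(1-\varepsilon)\tau^2$. They satisfy $\mathbb E|Y_i|^q\le m_1^q$, where $m_1=m+\kappa^{2r+1}R\le\Lambda\tau$. Thus Theorem 3.1 applies. From $\mathbb E(|Y_i|-M_i)_+\le m_1^qM_i^{1-q}$ and (3.3) we get
$$\frac1\tau\Big(\sum_i\big(\mathbb E(|Y_i|-M_i)_+\big)^2\Big)^{1/2}\le\frac{m_1^q}L.$$
Since $\varepsilon=1/L$, the bound (3.2) is at most $CL^{-1/2}$. Integrating over the inputs completes the proof. ∎

*Proof of Proposition 3.4.* Put $\lambda=\kappa^2L^4/n$. Let $e(x)\in\mathbb R^d$ collect the orthonormal singular functions of A in $\mathcal H_2$ that belong to eigenvalues of B above λ. Then $|e(x)|^2\le n/L^4$, and so $d\le n$.

Let $\vartheta^\top e$ be the projection of y onto their span. Replacing y by this projection changes each of the laws in the statement by at most $R\lambda^{r+1/2}/(2\delta)=O(1/L)$. We may thus assume $y=\vartheta^\top e$. By (5.1), the matrix $\Gamma=n^{-1}\sum_ie(X_i)e(X_i)^\top$ satisfies $\|\Gamma-I\|\le1/L$, except with probability at most $2ne^{-cL^2}$.

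From (2.4), least squares produces a vector with conditional law $N(\vartheta,\delta^2\Gamma^{-1})$. Add Gaussian noise with covariance $\delta'^2I-\delta^2\Gamma^{-1}\succeq0$, and fill the other coordinates with pure noise of level $\delta'$. The result has law $W_{\delta'}$.

Conversely, (2.3) provides $\hat\vartheta\sim N(\vartheta,\delta^2I)$. Draw the inputs from ν. Given them, the vector $(\hat\vartheta^\top e(X_i))_i$ is Gaussian with the correct mean. Its covariance is at most $n\delta^2\|\Gamma\|I\preceq n\delta'^2I$. Adding the missing covariance gives $G_{n,\delta'}$. ∎

*Proof of Corollary 3.5.* Put
$$\delta_n^+=\frac\sigma{\sqrt n}(1-1/L)^{-1},\qquad \delta_n^-=\frac\sigma{\sqrt n}(1-1/L)^{1/2}.$$
Since $\theta<2$, Theorem 3.2 applies with $\delta=\sigma(n(1-1/L))^{-1/2}$. Composing it with Proposition 3.4 converts the sample to $W_{\delta_n^+}$. This proves the first statement and the upper bound. For the lower bound, Proposition 3.4 converts $W_{\delta_n^-}$ to a sample with Gaussian noise of variance $\sigma^2$, and this noise satisfies (2.2). ∎

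### 5.3. Proof of Theorem 3.3

Let Φ be the standard normal distribution function.

*First statement.* Let $e_1$ be the first singular function of A in $\mathcal H_2$. Consider Gaussian noise of variance $\sigma^2$, with $y=0$ or $y=\sigma e_1/\sqrt n$. Both are admissible for large n. The distance between the two sample laws tends to $2\Phi(1/2)-1$. For either target, the distance between the two target laws is
$$2\Phi\big(\sigma/(2\sqrt n\,\delta_n)\big)-1+o(1).$$
This exceeds the former limit by a fixed positive amount for large n. The difference between the two distances is at most $2e_n$, which proves the claim.

*Second statement.* It suffices to treat the target $W_{\delta_n}$. Indeed, for the target $G_{n,\delta_n}$ we may add noise so that $\delta_n\ge\sigma/\sqrt n$. This preserves $n\delta_n^\theta\to0$, because $\theta>2$. We then apply Proposition 3.4.

We count correctly guessed signs on a hypercube, in the spirit of the nonequivalence argument of [6]. Write $\delta=\delta_n$ and define λ by $\lambda^{r+1/2}=a_n\delta$. Here $a_n\to\infty$ so slowly that
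$$a_n\lambda^{1/(2b)}\to0,\qquad a_n^{\theta-1}n\delta^\theta\to0.$$
Take $h_1,\dots,h_k$ and u as in (3.6). Then $u/\delta\to0$ and $\sqrt k\,u/\delta\ge\sqrt{c_0}\,a_n\to\infty$. Put
$$\bar h=\lambda^{-\alpha/2}u/c_0\to0,\qquad c_3=\min(\sigma^2,\sigma^q),\qquad M=(c_3/\bar h)^{1/(q-1)}\to\infty.$$

For $\varsigma\in\{-1,1\}^k$ let $y_\varsigma=\sum_j\varsigma_jh_j$. The function $p(x)=|y_\varsigma(x)|/M$ does not depend on ς. Given $X=x$, let Y equal $M\operatorname{sign}y_\varsigma(x)$ with probability $p(x)$; we call this a spike. Otherwise let $Y=\pm\sigma_0(x)$ with equal probabilities, where
$$\sigma_0^2=\frac{\sigma^2}{1-p}-pM^2.$$
This is nonnegative, since $pM^2\le pM^q\le c_3$. The conditional mean is $y_\varsigma$ and the conditional variance is exactly $\sigma^2$. The conditional $L^q$ norm of $Y-y_\varsigma$ is at most $2^{1/q}\sigma+o(1)\le m$. So these laws belong to $\mathcal P_\nu$ for large n.

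Let ς be uniformly distributed, and put $t=c_0ku/(4\delta)$. Then $t/\sqrt k\to\infty$.

For white noise data, let $\hat\varsigma_j=\operatorname{sign}\langle y^\delta,h_j\rangle$. The products $\hat\varsigma_j\varsigma_j$ are independent, with means at least $2\Phi(c_0u/\delta)-1\ge c_0u/(2\delta)$. By Chebyshev's inequality,
$$\mathbb P(\langle\hat\varsigma,\varsigma\rangle\ge t)\to1. \tag{5.12}$$

Now let $\hat\varsigma\in\{-1,1\}^k$ be any randomized function of the sample. Let $\mathcal J$ be the set of j for which a spike falls in the support of $h_j$. Given the sample, the positions of the spikes, and the randomization, the signs outside $\mathcal J$ are independent and uniform. Hence
$$\mathbb P(\langle\hat\varsigma,\varsigma\rangle\ge t)\le\frac{2\,\mathbb E|\mathcal J|}t+\frac{4k}{t^2}.$$
By (3.6), $\mathbb E|\mathcal J|\le Cnk\lambda^\alpha\bar h/M$. Using (3.4), we get
$$\frac{\mathbb E|\mathcal J|}t\le Cn\delta\,\lambda^{\alpha/2}\,\bar h^{1/(q-1)}\le C'n\delta\,(a_n\delta)^{\theta-1}\to0.$$
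So this probability tends to 0. In particular, it does so for the rule in (5.12) applied to the output of $\mathsf T_n$. Comparing with (5.12) shows that $e_n\to1$.

*Existence of localized pairs.* Let ν be Lebesgue measure on $[0,1)$. At each level $j\ge j_0$ choose $k_j=\lceil2^{j/(\alpha b)}\rceil\le2^j$ of the normalized Haar wavelets $\psi_{jl}$. Put
$$\mu_j=2^{-j/\alpha},\qquad \phi_x=\big(\sqrt{\mu_j}\,\psi_{jl}(x)\big)_{j,l}\in\ell^2.$$
Then B has the eigenvalues $\mu_j$, with multiplicities $k_j\asymp\mu_j^{-1/b}$. Its ith eigenvalue is therefore of order $i^{-b}$, and the first bound in (2.6) holds.

If $\alpha<1$, then
$$\|\phi_x\|^2\le\sum_j\mu_j^{1-\alpha}<\infty,\qquad \mathcal N_x(\lambda)\le\sum_j\frac{\mu_j^{1-\alpha}}{\mu_j+\lambda}\le C\lambda^{-\alpha}.$$
If $\alpha=1$, take $j_0$ so large that $\sum_{j\ge j_0}k_j2^{-j}\le1$, and choose all the wavelets on disjoint dyadic intervals. Then $\|\phi_x\|\le1$. In both cases (3.6) holds for the functions $R\mu_j^{r+1/2}k_j^{-1/2}\psi_{jl}$, at a level with $\mu_j\asymp\lambda$.

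Finally, consider the example on the torus. By translation invariance, $\mathcal N_x(\lambda)$ does not depend on x, and it is of order $\lambda^{-p/(2a)}$. Put $\ell=\lambda^{1/(2a)}$. Take of order $\ell^{-p}$ disjoint translates of $c'\ell^s\psi(\cdot/\ell)$, where ψ is a fixed smooth bump. Every signed sum has $H^i$ norm at most $Cc'\ell^{s-i}$ for each fixed integer $i\ge0$. By interpolation, its $H^s$ norm is at most $Cc'$. For small $c'$ the signed sums belong to $A\,\omega(r,R)$, and (3.6) holds. ∎
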